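\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\numberwithin{equation}{section}

\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Block Sparse Recovery for Hierarchical Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dictionary is well suited to classification when every signal is coded by atoms of its own class. Suo, Dao, Srinivas, Monga and Tran proved that Hierarchical Dictionary Learning (HiDL) has this property on noiseless data, provided that the class subspaces are independent or obey a principal angle condition. We derive their theorem from two facts: \textit{(i)} replacing each atom of a wrong class by its projection onto the correct subspace makes a code strictly cheaper; and \textit{(ii)} the dictionary update moves each atom by a combination of residuals, which vanish when the coding is exact. The proof uses no auxiliary optimization problem, null space characterization or dual certificate. It also weakens the angle condition, permits redundant sub-dictionaries and, under the angle condition, extends to penalized coding. An example shows that the new constant is optimal.
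\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ignals} from a single class often lie near a low dimensional subspace. Sparse representation-based classification \cite{wright} exploits this by coding a test signal over labeled atoms and examining which class accounts for it. In the ideal case the code vanishes outside the correct class, so that its support reveals the label.

When the atoms are learned, a guarantee of this kind has two parts. The coding stage must select the correct block of atoms, and the training must keep each block inside its subspace. We review what is known about each part.

\subsection{Recovery with a Fixed Dictionary}
There are three main approaches to the coding stage.
\newline
\textit{(i)} Comparing restricted programs: Elhamifar and Vidal characterize recovery by comparing the cheapest representation from the correct classes with the cheapest one from the other classes. They then estimate the two optimal values, for the $l_1$-norm in \cite{ssc} and for mixed norms in \cite{block}. Kaba \textit{et al.} \cite{kaba} give a null space characterization for the $l_1$-norm.
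\newline
\textit{(ii)} Constructing a dual certificate: Soltanolkotabi and Cand\`es \cite{sc} and Robinson \textit{et al.} \cite{rvy} obtain geometric conditions for $l_1$ recovery from the dual program.
\newline
\textit{(iii)} Expanding wrong atoms in correct ones: Tropp's exact recovery condition \cite{tropp04} applies the pseudoinverse of the correct atoms to each wrong atom. It also controls the support of penalized $l_1$ codes \cite{tropp06}. Conditions in this spirit were developed for block sparsity by Eldar \textit{et al.} \cite{ekb}, and for the Hierarchical Lasso (HiLasso) with groups of equal size by Sprechmann \textit{et al.} \cite{hilasso}.

\subsection{Recovery with a Trained Dictionary}
Suo \textit{et al.} \cite{suo} introduced HiDL, which alternates HiLasso coding with the dictionary update of Mairal \textit{et al.} \cite{mairal}. Their main result \cite[Theorem 1]{suo} states that, under exact coding, noiseless test data have block sparse codes in the trained dictionary. Their proof, the only one we know of, follows approach \textit{(i)} and is an induction based on four lemmas. The first treats independent subspaces and the second compares two restricted programs; both are adapted from \cite{ssc} and stated without proof. The third estimates the two optimal values. The fourth follows the block structure of the matrices in the update.

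\subsection{Contributions and Paper Structure}
The contributions of this note are as follows.
\begin{itemize}
\item We give a complete proof of \cite[Theorem 1]{suo} that consists of an estimate for a single atom, the triangle inequality and one identity. Independent and disjoint subspaces differ only in the choice of a projection.
\item The same proof gives more. The total number of competing atoms in the condition of \cite{suo} is replaced by the size of the largest competing block, the blocks may be redundant, and the condition needs to be checked only once.
\item We show that the argument also covers inexact training codes, and that the constant cannot be improved.
\end{itemize}
Both underlying ideas have precedents. The substitution in Lemma 1 is the mechanism of Tropp's condition, adapted to the HiLasso norm and to a projection that need not be orthogonal. Moving weight to the correct block and invoking the triangle inequality also appears in \cite[Theorem 1]{block}, and estimation by a singular value and a principal angle comes from \cite{ssc,suo}. Wang \textit{et al.} \cite[Section 4]{wwy} point out that alternating minimization stalls in noiseless $l_1$ dictionary learning, and Lemma 2\textit{(i)} is this phenomenon for HiDL. What we add is that these two ideas suffice for the whole theorem, with a better constant.

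Section II describes the model and the algorithm. Section III contains the theorem and its proof. Section IV gives two examples that delimit the result, and Section V concludes.

\subsection{Notation}
Vectors and matrices are set in bold. A dictionary $\bD=[\bD_1,\dots,\bD_C]\in\R^{M\times K}$ has $C\ge2$ blocks and atoms (columns) $\bd_1,\dots,\bd_K$. Block $\bD_c$ has $K_c$ atoms, $J_c$ is the index set of the atoms \emph{outside} $\bD_c$, and $L_c=\max_{b\ne c}K_b$. A code $\ba\in\R^K$ has entries $a_j$ and blocks $\ba_{[c]}$. It is \emph{supported on block $c$} if $a_j=0$ for all $j\in J_c$. The smallest nonzero singular value of $\bD_c$ is $\sigma_c$. Thus each $\bv$ in the range of $\bD_c$ equals $\bD_c\bz$ for some $\bz$ with $\|\bz\|_2\le\|\bv\|_2/\sigma_c$.

\section{Hierarchical Dictionary Learning}
\subsection{The Subspace Model}
Class $c$ corresponds to a subspace $\cS_c\subseteq\R^M$ of dimension $r_c\ge1$. Each training signal $\bx_i$, $i=1,\dots,N$, lies in the subspace of its class. The first definition follows \cite{ssc}.

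\smallskip
\noindent\textbf{Definition 1:} \textit{The subspaces are independent if their sum is direct, and disjoint if any two meet only at the origin. The cosine of the smallest principal angle between $\cS_c$ and another class is}
\begin{equation*}
\mu_c=\max_{b\ne c}\ \max_{\substack{\bu\in\cS_c,\ \bv\in\cS_b\\ \|\bu\|_2=\|\bv\|_2=1}}\bu^\top\bv .
\end{equation*}

\noindent\textbf{Definition 2:} \textit{A dictionary is aligned if its atoms have $l_2$-norm at most one and the atoms of $\bD_c$ span $\cS_c$ for every $c$.}

\smallskip
In \cite{suo}, the initial block $\bD_c^0$ is drawn from the training data of class $c$, and the analysis takes each block to be a basis of $\cS_c$ with unit norm atoms. Such a dictionary is aligned. Spanning cannot be dispensed with, because every signal in $\cS_c$ is to be represented by $\bD_c$ alone.

\subsection{The Algorithm}
Fix $\lambda\in[0,1]$. The HiLasso norm \cite{hilasso} is
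\begin{equation*}
\Omega(\ba)=\sum_{c=1}^C\omega(\ba_{[c]}),\quad
\omega(\bz)=\lambda\|\bz\|_2+(1-\lambda)\|\bz\|_1 .
\end{equation*}
An iteration of HiDL first computes a code $\ba^{(i)}$ for each $\bx_i$. The theory in \cite[Section III]{suo} concerns \emph{exact coding},
\begin{equation}\label{eq:exact}
\min_{\ba}\ \Omega(\ba)\quad\text{s.t.}\quad \bD\ba=\bx ,
\end{equation}
which idealizes \emph{penalized coding} with a parameter $\tau>0$,
\begin{equation}\label{eq:pen}
\min_{\ba}\ \tfrac12\|\bx-\bD\ba\|_2^2+\tau\,\Omega(\ba).
\end{equation}
Let $\bm\psi_j$ and $\bm\phi_j$ be the $j$-th columns of $\mathbf\Psi=\sum_i\ba^{(i)}\ba^{(i)\top}$ and $\mathbf\Phi=\sum_i\bx_i\ba^{(i)\top}$. The iteration then updates the atoms one at a time by
\begin{equation}\label{eq:update}
\hat\bd=\bd_j+\frac{\bm\phi_j-\bD\bm\psi_j}{\Psi_{j,j}},\qquad
\bd_j\leftarrow\frac{\hat\bd}{\max(\|\hat\bd\|_2,1)} .
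\end{equation}
An atom that no code uses has $\Psi_{j,j}=0$ and is left as it is. We write $\bD^t$ for the dictionary after $t$ iterations.

\subsection{Motivation from the Cost of an Atom}
For each class $c$, put
\begin{equation*}
\alpha_c=\lambda+(1-\lambda)\sqrt{K_c},\qquad
\beta_c=\frac{\lambda}{\sqrt{L_c}}+1-\lambda .
\end{equation*}
Since $\|\bz\|_1\le\sqrt{k}\,\|\bz\|_2$ on $\R^k$, we have
\begin{align}
\omega(\bz)&\le\alpha_c\|\bz\|_2 &&\text{for }\bz\in\R^{K_c},\label{eq:upper}\\
\omega(\bz)&\ge\beta_c\|\bz\|_1 &&\text{for }\bz\in\R^{K_b},\ b\ne c.\label{eq:lower}
\end{align}
By \eqref{eq:lower}, an atom outside block $c$ costs at least $\beta_c$ per unit of coefficient. Only its projection onto $\cS_c$ is of use in representing a signal of class $c$. If block $c$ can supply that projection for less than $\beta_c$, the atom is never worth using. The next section makes this precise.

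\section{Theoretical Analysis}
\subsection{Recovery Guarantee}
\noindent\textbf{Theorem 1:} \textit{Let $\bD$ be obtained from an aligned dictionary $\bD^0$ by any number of HiDL iterations with exact coding. Fix a class $c$. Suppose that the subspaces are independent, or that}
\begin{equation}\label{eq:cond}
\sigma_c>\frac{\alpha_c}{\beta_c}\,\mu_c
=\frac{\lambda+(1-\lambda)\sqrt{K_c}}{\lambda/\sqrt{L_c}+1-\lambda}\,\mu_c .
\end{equation}
\textit{Then for every nonzero $\bx\in\cS_c$, problem \eqref{eq:exact} has a solution, and every solution satisfies $\ba_{[c]}\ne\mathbf0$ and $\ba_{[b]}=\mathbf0$ for all $b\ne c$.}

\smallskip
The condition for disjoint subspaces in \cite[(III.2)]{suo} is \eqref{eq:cond} with $K-K_c$ in place of $L_c$. Since $L_c\le K-K_c$, it implies \eqref{eq:cond}. Hence Theorem 1 contains both cases of \cite[Theorem 1]{suo}. We prove one lemma for each stage of the algorithm, keeping the names that \cite{suo} gives to the two properties.

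\smallskip
\textbf{Support recovery property:} Projecting onto the correct subspace lowers the cost of a code.

\smallskip
\noindent\textbf{Lemma 1:} \textit{Let $\bD$ be aligned, and let $\bP$ be a linear projection onto $\cS_c$, not necessarily orthogonal, such that}
\begin{equation}\label{eq:atom}
\|\bP\bd_j\|_2<\sigma_c\beta_c/\alpha_c\qquad\text{for all }j\in J_c .
\end{equation}
\textit{If $\ba$ is not supported on block $c$, then there is a code $\ba'$ with $\bD\ba'=\bP\bD\ba$ and $\Omega(\ba')<\Omega(\ba)$.}

\smallskip
\noindent\textbf{Proof:}
For $j\in J_c$, write $\bP\bd_j=\bD_c\bz_j$ with $\|\bz_j\|_2\le\|\bP\bd_j\|_2/\sigma_c$. By \eqref{eq:upper} and \eqref{eq:atom}, $\omega(\bz_j)<\beta_c$. Let $\ba'$ be the code supported on block $c$ with
\begin{equation*}
\ba'_{[c]}=\ba_{[c]}+\sum_{j\in J_c}a_j\bz_j .
\end{equation*}
Then $\bD\ba'=\bP\bD\ba$, because $\bP\bD_c=\bD_c$. Some $a_j$ with $j\in J_c$ is nonzero, so the triangle inequality and \eqref{eq:lower} give
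\begin{equation*}
\Omega(\ba')<\omega(\ba_{[c]})+\beta_c\sum_{j\in J_c}|a_j|\le\Omega(\ba).\tag*{$\Box$}
\end{equation*}

\textbf{Subspace consistency property:} An atom is moved only by the residuals of the signals that use it.

\smallskip
\noindent\textbf{Lemma 2:} \textit{Suppose that every atom has norm at most one and lies in the subspace of its class.
\newline
(i) If $\bx_i=\bD\ba^{(i)}$ for all $i$, then \eqref{eq:update} changes no atom.
\newline
(ii) If each $\ba^{(i)}$ is supported on the block of its class, then after \eqref{eq:update} every atom still has norm at most one and lies in the subspace of its class.}

\smallskip
\noindent\textbf{Proof:}
By the definitions of $\mathbf\Phi$ and $\mathbf\Psi$,
\begin{equation*}
\bm\phi_j-\bD\bm\psi_j=\sum_{i=1}^N a^{(i)}_j\bigl(\bx_i-\bD\ba^{(i)}\bigr).
\end{equation*}
In case \textit{(i)} the sum is zero, and the normalization has no effect since $\|\bd_j\|_2\le1$. In case \textit{(ii)}, if $\bd_j$ belongs to block $c$, then only signals of class $c$ contribute, and their residuals lie in $\cS_c$. Hence $\hat\bd\in\cS_c$, and the normalization makes its norm at most one. \hfill$\Box$

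\smallskip
\noindent\textbf{Proof of Theorem 1:}
By Lemma 2\textit{(i)}, $\bD=\bD^0$, so $\bD$ is aligned. The rest of the proof uses only this fact about the training.

If the subspaces are independent, let $\bP$ be a projection onto $\cS_c$ that vanishes on $\sum_{b\ne c}\cS_b$, so that $\bP\bd_j=\mathbf0$ for $j\in J_c$. If \eqref{eq:cond} holds, let $\bP$ be the orthogonal projection onto $\cS_c$. Then $\|\bP\bd_j\|_2^2=\bd_j^\top\bP\bd_j\le\mu_c\|\bP\bd_j\|_2$, so $\|\bP\bd_j\|_2\le\mu_c$ for $j\in J_c$. In both cases \eqref{eq:atom} holds.

Problem \eqref{eq:exact} minimizes a norm over a nonempty affine set, so it has a solution. If a solution $\ba$ were not supported on block $c$, Lemma 1 would give a strictly cheaper code $\ba'$ with $\bD\ba'=\bP\bx=\bx$, which is impossible. Finally, $\ba_{[c]}\ne\mathbf0$ because $\bx\ne\mathbf0$. \hfill$\Box$

\subsection{Inexact Training Codes}
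The proof above did not need Lemma 2\textit{(ii)}, which recovers \cite[Lemma 4]{suo}. That part handles training in which the dictionary does move.

\smallskip
\noindent\textbf{Corollary 1:} \textit{Let $\bD^0$ be aligned, run $T$ iterations with training codes that need not be exact, and assume that $\bD_c^t$ has rank $r_c$ for all $c$ and all $t\le T$.
\newline
(i) If every training code is supported on the block of its class, then Theorem 1 holds for $\bD=\bD^T$.
\newline
(ii) If the training codes solve \eqref{eq:pen}, and $\bD^t$ satisfies \eqref{eq:cond} for all $c$ and all $t\le T$, then every $\bD^t$ is aligned. Moreover, for each of these dictionaries and each $\bx\in\cS_c$, every solution of \eqref{eq:pen} is supported on block $c$.}

\smallskip
\noindent\textbf{Proof:}
\textit{(i)} Lemma 2\textit{(ii)} and the rank assumption show that $\bD^T$ is aligned, so the proof of Theorem 1 applies.

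\textit{(ii)} Suppose that $\bD=\bD^t$ is aligned, that $\bx\in\cS_c$, and that $\ba$ is not supported on block $c$. Lemma 1 with the orthogonal projection gives $\ba'$ with $\Omega(\ba')<\Omega(\ba)$ and
\begin{equation*}
\|\bx-\bD\ba'\|_2=\|\bP(\bx-\bD\ba)\|_2\le\|\bx-\bD\ba\|_2 .
\end{equation*}
Thus $\ba$ does not solve \eqref{eq:pen}. In particular, the training codes are supported on the correct blocks. If $t<T$, then $\bD^{t+1}$ is aligned as in \textit{(i)}, and induction finishes the proof. \hfill$\Box$

\subsection{Remarks}
If all blocks have the same size $k$, then $\alpha_c=\sqrt{k}\,\beta_c$, and \eqref{eq:cond} reads
\begin{equation*}
\sigma_c>\sqrt{k}\,\mu_c\qquad\text{for every }\lambda\in[0,1].
\end{equation*}
For blocks of full column rank with unit norm atoms, this is the $l_1$ condition of \cite[Theorem 3]{ssc}. The threshold in \cite{suo} is larger when $\lambda>0$ and $C>2$, by a factor that reaches $\sqrt{C-1}$ at $\lambda=1$. It is interpreted there as the price of group structure. For blocks of equal size, Theorem 1 shows that this price need not be paid.

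Lemma 2\textit{(i)} also clarifies the scope of the theorem. With exact coding, the guarantee is a property of the initialization, and \eqref{eq:cond} can be checked before training. With penalized coding the singular values may change, which is why Corollary 1\textit{(ii)} assumes \eqref{eq:cond} at every iteration.

\section{Validation by Examples}
\subsection{Optimality of the Constant}
Fix $\lambda\in[0,1]$, integers $k,m\ge1$ and $\mu\in(0,1)$. Let $\bD_1$ have $k$ orthonormal columns, and let $\bx$ be their sum divided by $\sqrt{k}$. Choose a unit vector $\bu$ orthogonal to these columns, and put
\begin{equation*}
\bv_\pm=\mu\bx\pm\sqrt{1-\mu^2}\,\bu .
\end{equation*}
Let $\bD_2$ consist of $m$ copies of $\bv_+$, and $\bD_3$ of $m$ copies of $\bv_-$. The three blocks span disjoint subspaces, with $\sigma_1=1$, $\mu_1=\mu$, $K_1=k$ and $L_1=m$.

The only exact code of $\bx$ supported on block 1 has cost $\alpha_1$. Giving each of the other $2m$ atoms the coefficient $1/(2m\mu)$ also represents $\bx$, at cost $\beta_1/\mu$. The conclusion of Theorem 1 for $c=1$ therefore requires $\alpha_1<\beta_1/\mu$, which is exactly \eqref{eq:cond}. In this family the condition is necessary as well as sufficient.

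\subsection{Independence Requires Exact Coding}
Independence cannot replace \eqref{eq:cond} in Corollary 1\textit{(ii)}. Take $\lambda=\frac12$ and $0<\tau<1$. In $\R^3$, let $\bD_1$ consist of the first two coordinate vectors, let $\bD_2=\frac13(2,2,1)^\top$, and let $\bx=(1,1,0)^\top$. The two subspaces are independent.

Among codes supported on block 1, the objective \eqref{eq:pen} is strictly convex and symmetric in the two coefficients. Its minimizer has both coefficients equal to $1-\tau\gamma$, where $\gamma=\frac12(1+1/\sqrt2)>\frac34$, and leaves the residual $\tau\gamma\bx$. Giving the third atom a coefficient $\epsilon>0$ changes the objective by
\begin{equation*}
\epsilon\tau\bigl(1-\tfrac43\gamma\bigr)+\tfrac12\epsilon^2 ,
\end{equation*}
which is negative for small $\epsilon$. Hence no solution of \eqref{eq:pen} is supported on block 1.

\section{Conclusion}
The recovery theorem of Suo \textit{et al.} follows from substituting projections for the atoms of the wrong classes and writing the dictionary update in terms of residuals. This argument treats independent and disjoint subspaces together and yields the optimal constant in the angle condition. We have not treated noisy data, nor the question of which initializations keep \eqref{eq:cond} valid throughout penalized training.

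\end{document}
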